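\documentclass{article}

\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{Beyond Independent Samples:\\
One Inequality Proves the Lower Bound for Exact Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering a classifier exactly can take far more data than predicting well on
average. Gy\"orgy, Lattimore, Lazi\'c and Szepesv\'ari quantified this: if
$\varepsilon$ is the infimum of the disagreement probabilities between distinct
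members of a hypothesis class, then with fewer than $1/(2\varepsilon)$ random
examples every learner misses some target with probability at least $1/4$. We
prove their theorem, with the same constants, by taking the expectation of one
deterministic inequality. The proof uses no independence, convexity or distance
between distributions, and it covers randomized learners without an extra step.
As a result the theorem extends to arbitrarily dependent inputs, for which we
show that its constants are optimal. The same inequality gives the companion
bound for symmetric learners.
\end{abstract}

\section{Introduction}

\emph{Exact learning} is the task of finding a predictor that agrees with the
target on every input \citep{angluin}. \citet{gyorgy} propose it as the right
goal for systems that are meant to reason, and support their proposal with a
lower bound on the number of random examples that any exact learner needs
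(their Theorem~3.2). This is their main theorem. From it they obtain
exponential lower bounds for linear classifiers on the hypercube, and a bound
for symmetric learners facing a single target (their Theorem~3.3).

The theorem belongs to a long line of results proved by comparing two
hypotheses that are hard to tell apart \citep{lecam,blumer,yu}. The usual proof
of such a result has two parts. One relates the learner's errors to the overlap
between two distributions of datasets. The other estimates that overlap from
the product structure of the sample. \citet{gyorgy} follow this plan. Our
observation is that, for their theorem, the overlap never has to be computed:
\begin{quote}
\textbf{On any fixed inputs, a learner's success probabilities for two distinct
targets add up to at most one plus the number of inputs that the targets label
differently. The lower bound is the average of this statement.}
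\end{quote}
Neither the comparison of two targets nor the counting of informative
observations is a new idea. We borrow the counting from randomized query
complexity \citep{nisan,bendavid}. The contribution is a shorter derivation
that needs fewer assumptions.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} states the lower
bounds and compares the new proof with the original. Section~\ref{sec:beyond}
shows that the inequality is tight for dependent inputs,
Section~\ref{sec:views} weighs other routes to the theorem, and
Section~\ref{sec:conc} concludes. Appendix~\ref{app:proofs} contains the
proofs, none of which relies on a cited result.

\section{From learners to success probabilities}
\label{sec:setup}

Let $\rho$ be a probability distribution on an input space $\cX$. A
\emph{hypothesis} is a measurable map $h:\cX\to\{0,1\}$, and the
\emph{disagreement probability} of two hypotheses is
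\[
  \Delta(h,h')=\rho(\{x\in\cX : h(x)\ne h'(x)\})\,.
\]
The training inputs $X_1,\dots,X_n$ are random elements of $\cX$, each with law
$\rho$. Their joint law is the same for all targets, but they need not be
independent unless we say so. When the target is $h$, the learner receives
$\cD_h=((X_i,h(X_i)))_{i=1}^n$.

A \emph{learner} $\cA$ is a probability kernel from datasets to hypotheses, so
it may be deterministic or randomized. We write $\cA(h\mid\cD)$ for the
probability that it returns exactly $h$ when given $\cD$. Its \emph{success
probability} on the target $h$ is
\[
  s(h)=\E[\cA(h\mid\cD_h)]\,,
\]
and it \emph{fails} on $h$ with probability $1-s(h)$. Throughout, $1/0=\infty$.

\section{Small samples cannot separate close hypotheses}
\label{sec:main}

For independent inputs, the following is Theorem~3.2 of \citet{gyorgy}, with
``at least $1/4$'' strengthened to ``greater than $1/4$''. The class may be
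infinite, and the infimum may be zero or unattained.

\begin{restatable}[Lower bound for arbitrary learners]{theorem}{mainthm}
\label{thm:main}
Let $\cH$ be a class of at least two hypotheses and let
$\varepsilon=\inf\{\Delta(h,h') : h,h'\in\cH,\ h\ne h'\}$. If
$n<1/(2\varepsilon)$, then every learner fails on some target in $\cH$ with
probability greater than $1/4$.
\end{restatable}

The idea is to count the training inputs on which two distinct targets $h$ and
$h'$ disagree. If there are $N$ of them, then
\begin{equation}
\label{eq:point}
  \cA(h\mid\cD_h)+\cA(h'\mid\cD_{h'})\le 1+N\,,
\end{equation}
because the left-hand side can exceed $1$ only when the datasets differ, and it
never exceeds $2$. In expectation this reads
\begin{equation}
\label{eq:mean}
  s(h)+s(h')\le 1+n\Delta(h,h')\,,
\end{equation}
and for a close enough pair the right-hand side is below $3/2$.

\paragraph{Comparison with the original proof}
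Write $p=\Delta(h,h')$. \citet{gyorgy} proceed in three steps:
\emph{(i)} by independence, the two datasets coincide with probability
$(1-p)^n$;
\emph{(ii)} on that event one of the two runs of the learner fails, so a union
bound shows that the two failure probabilities sum to at least $(1-p)^n$;
\emph{(iii)} by convexity, $(1-p)^n\ge 1-np$.
Step~\emph{(iii)} gives up exactly what independence gained in
step~\emph{(i)}, and both disappear from our proof. What is left of
step~\emph{(ii)} is the case $N=0$ of \eqref{eq:point}. Moreover,
step~\emph{(ii)} infers equal outputs from equal datasets, which for a
randomized learner requires coupling the two runs. Inequality~\eqref{eq:point}
applies to such a learner as it stands.

\paragraph{Symmetric learners: The two terms are equal}
Suppose that a group $G$ acts measurably on inputs, labeled examples and
hypotheses, and that the actions are compatible:
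\[
  g(x,h(x))=(gx,(gh)(gx))\,.
\]
Permuting coordinates, renaming tokens and flipping labels all fit this
description. The group acts on datasets one example at a time. The distribution
$\rho$ is \emph{$G$-symmetric} if every $g\in G$ preserves it. A learner is
\emph{$G$-symmetric} if its output on $g\cD$ is distributed as $g$ applied to
its output on $\cD$. In particular, $\cA(gh\mid g\cD)=\cA(h\mid\cD)$. With
independent inputs and $h'=gh$, these symmetries make the two terms on the left
of \eqref{eq:mean} equal, which gives a bound for one prescribed target.

\begin{restatable}[Lower bound for symmetric learners]{theorem}{symthm}
\label{thm:sym}
Let $\cA$ and $\rho$ be $G$-symmetric and let the inputs be independent. Let
$h$ be a hypothesis that is not fixed by all of $G$, and let
$\varepsilon_G=\inf\{\Delta(h,gh) : g\in G,\ gh\ne h\}$. If
$n<1/(2\varepsilon_G)$, then $\cA$ fails on $h$ with probability greater
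than $1/4$.
\end{restatable}

Theorem~3.3 of \citet{gyorgy} takes the infimum over all $g$ other than the
identity. The two infima agree unless some such $g$ fixes $h$. In that case
their infimum is zero, and their statement, read with $1/0=\infty$, can fail.
For example, let $\rho$ be uniform on $\{0,1\}^2$, let $G$ permute the two
coordinates, and let $h\equiv0$. The learner that always returns $h$ is
$G$-symmetric and never fails on $h$. This is why we require $gh\ne h$.

\section{Beyond independent samples}
\label{sec:beyond}

Only the marginal laws of the inputs enter Theorem~\ref{thm:main}. It therefore
also covers inputs produced by a stationary Markov chain, or drawn uniformly
without replacement from a finite domain.

\paragraph{Dependent inputs}
At this level of generality, \eqref{eq:mean} cannot be improved.

\begin{restatable}[Tightness]{proposition}{tightprop}
\label{prop:tight}
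Suppose that $p=\Delta(h,h')\in(0,1)$ and $np\le1$. There are inputs
$X_1,\dots,X_n$, each with law $\rho$, and a learner for which
$s(h)=s(h')=(1+np)/2$.
\end{restatable}

On the class $\{h,h'\}$ this learner fails with probability $(1-np)/2$. That
number tends to $1/4$ as $np$ increases to $1/2$, and is below $1/4$ once
$np>1/2$. Thus neither constant in Theorem~\ref{thm:main} can be improved while
the other is kept.

\paragraph{Independent inputs}
The intermediate estimate in the original proof can also be recovered.
Inequality~\eqref{eq:point} holds, for the same reason, with $\min(N,1)$ in
place of $N$. For independent inputs this variable has mean $1-(1-p)^n$, so the
learner fails on one of the two targets with probability at least $(1-p)^n/2$.

\section{Alternative views}
\label{sec:views}

\paragraph{The theorem follows from Le Cam's lemma}
It does. One turns the learner into a test, bounds the testing error by the
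total variation distance between the laws of the two datasets, uses
subadditivity of that distance over products, and computes it for one labeled
example \citep[for the method, see][]{yu}. This is brief when the testing bound
and subadditivity are quoted, but a self-contained account has to prove both.
Inequality~\eqref{eq:point} replaces the whole chain.

\paragraph{One can condition on seeing no disagreement}
This is the argument behind the two-concept lower bound of \citet{blumer}.
Given $N=0$, the output has the same law under both targets, so one of them is
returned with conditional probability at most $1/2$. A separate estimate of
$\PP(N=0)$ is then needed, and the two bounds are multiplied. Averaging
\eqref{eq:point} needs neither the conditioning nor the separate estimate.

\paragraph{The original proof is already short}
We agree, and the saving is accordingly modest. All the arguments above,
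including ours, rest on the fact that one dataset cannot identify two targets.
The new proof adds only linearity of expectation to this fact, and so shows
that independence plays no part in the theorem.

\section{Conclusion}
\label{sec:conc}

The lower bound of \citet{gyorgy} is the expectation of an inequality that
holds for every choice of training inputs. The quantity that matters is the
expected number of examples that separate the target from a close competitor.
Correlating the examples leaves this number unchanged, so a sampling scheme
that is chosen without knowledge of the target can escape the bound only by
changing the marginal distribution of the inputs.

\appendix

\section{Further Related Works}

The closest relative of our proof is the argument that block sensitivity bounds
randomized query complexity from below \citep{nisan}. \citet{bendavid} presents
this type of argument as the classical analogue of the quantum hybrid method.
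It shows that an algorithm which distinguishes two strings must make, in
expectation, at least a constant number of queries to positions where they
differ. Here hypotheses take the place of strings and training inputs the place
of queries.

The count $N$ is the Hamming distance between two coupled datasets.
\citet{acharya} use the expectation of this distance in their differentially
private version of Le Cam's method. Summing success probabilities over targets
for fixed inputs underlies the lower bound of \citet{benedek}. Finally, the
observation that a symmetric learner performs equally well on all transforms of
a task, which we use for Theorem~\ref{thm:sym}, appears in \citet{ng},
\citet{li} and \citet{gyorgy}.

\section{Proofs}
\label{app:proofs}

\mainthm*
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $n\varepsilon<1/2$, there are distinct $h,h'\in\cH$ with
$n\Delta(h,h')<1/2$. Let $N$ be the number of indices $i$ with
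$h(X_i)\ne h'(X_i)$. Then
\[
  \cA(h\mid\cD_h)+\cA(h'\mid\cD_{h'})\le 1+N\,.
\]
Indeed, if $N=0$, the two terms are the probabilities of different outputs on
the same dataset, and otherwise the right-hand side is at least $2$. Taking
expectations gives $s(h)+s(h')\le 1+n\Delta(h,h')<3/2$, so $s(h)<3/4$ or
$s(h')<3/4$.
\end{proof}

\symthm*
\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Choose $g$ with $gh\ne h$ and $n\Delta(h,gh)<1/2$. The inputs
$gX_1,\dots,gX_n$ are independent with law $\rho$, so
$g\cD_h=((gX_i,(gh)(gX_i)))_{i=1}^n$ has the same law as $\cD_{gh}$. Hence
\[
  s(gh)=\E[\cA(gh\mid g\cD_h)]=\E[\cA(h\mid\cD_h)]=s(h)\,.
\]
By Theorem~\ref{thm:main} for the class $\{h,gh\}$, this common value is less
than $3/4$.
\end{proof}

\tightprop*
\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $B=\{x : h(x)\ne h'(x)\}$. Draw $I\in\{0,1,\dots,n\}$ with $\PP(I=0)=1-np$
and $\PP(I=i)=p$ for $i\ge1$. Given $I$, draw the inputs independently, taking
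$X_i$ from $\rho(\cdot\mid B)$ if $i=I$ and from
$\rho(\cdot\mid\cX\setminus B)$ otherwise. Each $X_i$ then has law
$p\,\rho(\cdot\mid B)+(1-p)\,\rho(\cdot\mid\cX\setminus B)=\rho$.

If exactly one of $h,h'$ is consistent with the data, let the learner return
it. Otherwise let it choose between them by a fair coin. On either target it
succeeds with probability $1$ when $I\ge1$ and with probability $1/2$ when
$I=0$. Its success probability is therefore $np+(1-np)/2=(1+np)/2$.
\end{proof}

\end{document}
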